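# Layerwise Equivariance Needs Wide Bottlenecks, Even with Nonlinear Latent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahverdi et al. (2026) proved that an identifiable network that is equivariant end-to-end is also layerwise equivariant, on the latent spaces it already has. We study how much larger a latent space must become when identifiability is dropped. To each finite group $G$ we attach the value $c(G)$ of a linear program. A layer of $k$ neurons in an equivariant ReLU network may need $c(G)(k-2)$ dimensions in order to carry a linear action, while $(c(G)+1)k+O_G(1)$ dimensions always suffice.

For $p$-groups, $c(G)$ is the number of irreducible summands of $\mathbb Q[G]$, and the lower bound holds for all continuous latent actions, all continuous architectures, and every error below that of the zero map. In particular, a layer of two neurons may have to be widened to the full input dimension. For other groups, nonlinear actions can help by an unbounded factor. If $G$ is abelian, the linear cost is a sum over the primes dividing $|G|$, whereas the nonlinear cost is, up to an absolute constant, a maximum.

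## 1. Introduction

Most equivariant neural networks are assembled from equivariant layers. Shahverdi, Marchetti, Bökman and Kohn (2026) justified this practice in great generality. They showed that if a model is equivariant at a weakly identifiable parameter, then the group acts on each latent space so that all layers are equivariant. Their theorem concerns arbitrary architectures, allows nonlinear latent actions, and enlarges no layer.

It is natural to ask how much of this survives without identifiability. For ReLU networks, the same authors suggest that their hypothesis might be recovered by allowing more latent symmetries than permutations and rescalings. An obstruction at this level of generality cannot come from counting neurons in orbits, since a nonlinear action need not respect neurons at all.

In this work, we find such an obstruction in the topology of fixed point sets. A first example is the winner-take-all map

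$$
f(x)_i=\operatorname{sign}(x_i)\,\operatorname{ReLU}\Big(|x_i|-\max_{j\ne i}|x_j|\Big),\qquad x\in\mathbb R^n,\quad n=2^r. \tag{1}
$$

It commutes with sign changes, and it is computed by a ReLU network in which one hidden layer has two neurons. Yet a continuous layerwise equivariant model needs $n$ dimensions in every layer merely to approximate $f$ better than the zero map does.

Our contributions are the following.

- We prove architecture-independent lower bounds on the latent dimension, for every finite group and for both linear and continuous actions.
- We prove upper bounds. They determine the factor by which a layer must grow up to an additive $1$, for linear actions of all finite groups and for continuous actions of $p$-groups. For autoencoders and $p$-groups, they determine it exactly.
- We construct nonlinear actions of abelian groups that meet the lower bound up to a factor $8$, and that can be arbitrarily more economical than linear ones.

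## 2. Related Work

**Layerwise equivariance.** Positive results are known for shallow ReLU networks (Agrawal & Ostrowski, 2022), for identifiable models (Shahverdi et al., 2026), and for further polynomial architectures (Kohn et al., 2026). Bökman & Kahl (2023) give equivariant networks whose layers are not equivariant. They also observe that latent actions exist if latent spaces may be replaced by arbitrary sets. Chen et al. (2026) show that layerwise equivariance can double the width of a shallow ReLU network. Bhattacharyya (2026) bounds parameter counts of permutation-symmetric circuits. These quantitative results fix a class of layers and assume that the group acts linearly. Our lower bound for continuous actions does neither.

**Equivariant embeddings.** Embedding a $G$-space in a representation is a classical problem (Mostow, 1957; Palais, 1957). For $k$-dimensional spaces, Copeland & de Groot (1961) obtained dimension about $3k$ when $G$ has prime order, and Kister & Mann (1962) treated abelian groups. Our linear bounds for abelian groups should be read as variants of theirs. For general finite groups, Wang (2022) turns an embedding in $\mathbb R^k$ into an equivariant one in $\mathbb R^{|G|k+1}$, and Gutman et al. (2023) give a sharp criterion for embedding in multiples of the regular representation. Lin et al. (2026) use genericity and the Borsuk–Ulam theorem to study stabilizers of linear features. Here we optimize over all representations, and then over all continuous actions. Our genericity argument is a dimension count in the style of Dym & Gortler (2024).

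**Transformation groups.** We rely on Smith theory (Borel, 1960; Bredon, 1972). The principle that fixed sets of $p$-groups on spheres have the dimensions of a linear action is due to Dotzel & Hamrick (1981), and Lemma A.1 is a weak form of it. Producing nonlinear actions from the varieties of Brieskorn (1966) and the work of Cannon (1979) and Edwards (1980) is also a classical idea. The additional ingredient in Appendix C is a variety of fixed dimension containing all the stabilizers we need.

## 3. Formalism

Throughout, $G$ is a nontrivial finite group. Unless called rational, representations are real, finite-dimensional and orthogonal. We write $X^H$ for the fixed set of a subgroup $H$, $G_x$ for a stabilizer, and $G_p$ for a Sylow $p$-subgroup.

### 3.1 Bottlenecks and Equivariant Models

A multi-layer perceptron (MLP) has *bottleneck $k$* if one of its hidden layers has at most $k$ neurons. Its function then factors as $f=\psi\circ\varphi$ through $\mathbb R^k$. We call it an *autoencoder* if its input and output representations coincide and $f\circ f=f$.

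**Definition 3.1.** Let $V,W$ be representations of $G$. An *equivariant model of latent dimension $N$* consists of an action of $G$ on $\mathbb R^N$ by homeomorphisms and continuous equivariant maps

$$V\xrightarrow{\ E\ }\mathbb R^N\xrightarrow{\ D\ }W .$$

It *computes* $D\circ E$. It is *linear* if the action is linear. The maps $E$ and $D$ may be nonlinear in either case.

A layerwise equivariant deep model, with continuous layers and actions on Euclidean latent spaces, gives such a model when cut at any hidden layer. So a lower bound on $N$ applies to every layer, at any depth.

**Definition 3.2.** Let $\operatorname{top}_G(k)$ be the least $N$ such that every equivariant ReLU MLP with bottleneck $k$, between any two representations, is computed by an equivariant model of latent dimension $N$. Define $\operatorname{lin}_G(k)$ in the same way using linear models.

Group averaging, with $E(x)=(\varphi(g^{-1}x))_{g\in G}$ and $D(z)=|G|^{-1}\sum_g g\,\psi(z_g)$, gives

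$$\operatorname{top}_G(k)\le\operatorname{lin}_G(k)\le|G|\,k. \tag{2}$$

### 3.2 Two Invariants of a Group

A *prime pair* $(H,K)$ consists of subgroups $H\trianglelefteq K\le G$ with $K/H$ of prime order.

**Definition 3.3.** For $m\ge1$, a representation $U$ is *$m$-admissible* if

$$\dim U^G\ge m\qquad\text{and}\qquad \dim U^H-\dim U^K\ge m\quad\text{for every prime pair }(H,K).$$

Let $c(G)$ be the infimum of $\dim U/m$ over all such $m$ and $U$.

This is a rational linear program in the multiplicities of the irreducible representations. It is feasible because the regular representation is $1$-admissible. Hence the infimum is attained. Taking multiples of an optimal $U$ gives, for every $m$, an $m$-admissible representation of dimension at most $c(G)m+O_G(1)$.

**Definition 3.4.** Let $\ell(G)$ be the number of irreducible summands of the rational representation $\mathbb Q[G]$, counted with multiplicity. Put $s(G)=\max_p\ell(G_p)$.

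For abelian $G$, the number $\ell(G)$ counts the subgroups with cyclic quotient, or equivalently the cyclic subgroups.

**Proposition 3.5.** If $G$ is nilpotent, then $c(G)=1+\sum_p(\ell(G_p)-1)$. In particular, $c(G)=s(G)=\ell(G)$ for $p$-groups.

## 4. Main Results

We begin with the lower bound.

**Theorem 4.1.** Let $m\ge1$, with $m$ even unless $G$ is a $2$-group. There are a representation $V$ and an equivariant ReLU autoencoder $f\colon V\to V$ with bottleneck $m+1$ and $\|f(x)\|\le\|x\|$ such that the following holds. If an equivariant model of latent dimension $N$ satisfies

$$\|D(E(x))-f(x)\|<1\qquad\text{whenever }\|x\|\le1, \tag{3}$$

then $N\ge s(G)\,m$. If the model is linear, then $N\ge c(G)\,m$.

The threshold in (3) is optimal, since the zero map has error $1$. The next result shows how close the dimension bounds are to optimal.

**Theorem 4.2.** Every equivariant ReLU MLP $f$ with bottleneck $k$ is computed exactly by:

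- **(a)** a linear equivariant model of latent dimension $(c(G)+1)k+O_G(1)$;
- **(b)** a linear equivariant model of latent dimension $c(G)k+O_G(1)$, if $G$ is nilpotent and $f$ is an autoencoder;
- **(c)** an equivariant model of latent dimension $(8s(G)-6)(k+1)$, if $G$ is abelian.

Proposition 3.5 and Theorem 4.1 are proved in Appendix A, and Theorem 4.2 in Appendices B and C. Taking $m\in\{k-2,k-1\}$ gives the following.

**Corollary 4.3.** Let $k\ge3$. Then

$$c(G)(k-2)\le\operatorname{lin}_G(k)\le(c(G)+1)k+O_G(1).$$

If $G$ is a $p$-group, the same bounds hold for $\operatorname{top}_G(k)$. If $G$ is abelian, then

$$s(G)(k-2)\le\operatorname{top}_G(k)\le(8s(G)-6)(k+1).$$

## 5. Examples

### 5.1 Specific Groups

| $G$ | Typical symmetry | Order | $c(G)$ | $s(G)$ |
|---|---|---|---|---|
| $(\mathbb Z/2)^r$ | $r$ commuting mirrors | $2^r$ | $2^r$ | $2^r$ |
| $\mathbb Z/4$ | quarter turns | $4$ | $3$ | $3$ |
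| $D_4$ | symmetries of a square | $8$ | $6$ | $6$ |
| $(\mathbb Z/32)^2$ | cyclic shifts of a $32\times32$ image | $1024$ | $94$ | $94$ |
| $\mathbb Z/p_1\cdots p_r$, distinct primes | cyclic shifts of a signal | $p_1\cdots p_r$ | $r+1$ | $2$ |

In the first row, Theorem 4.1 and (2) give $|G|(k-1)\le\operatorname{top}_G(k)\le|G|k$. Group averaging is therefore asymptotically optimal here, even against nonlinear actions.

In the last row, $\operatorname{lin}_G(3)\ge2r+2$, while $\operatorname{top}_G(3)\le40$ for every $r$. So the gap between linear and nonlinear latent actions is unbounded.

Admissibility passes to subgroups. Hence Proposition 3.5 also gives $s(S_n)\ge2^{\lfloor n/2\rfloor}$, and the cost for permutations is exponential.

### 5.2 ReLU Networks

Let $G=(\mathbb Z/2)^r$ act on $\mathbb R^n$, $n=2^r$, with one coordinate for each character. For this group, the proof of Theorem 4.1 with $m=1$ needs only the $n$ coordinate axes, and it produces the map (1); see Remark A.2. Thus (1) has bottleneck $2$, while (3) forces $N\ge n$.

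**Corollary 5.1.** Let $n\ge4$, and fix a ReLU architecture with bottleneck $2$ that computes (1). No parameter computing (1) is weakly identifiable in the framework of Shahverdi et al. (2026), for any choice of submodels and of latent symmetry groups acting by homeomorphisms.

*Proof.* Otherwise their Theorem 4.1 and Remark 4.2 would give latent actions factoring through these groups, and hence an equivariant model with $N=2$. ∎

Their Conjecture 5.1 therefore cannot be extended to ReLU by enlarging the symmetry groups, even to all homeomorphisms.

### 5.3 Tanh Networks

For Tanh MLPs, Shahverdi et al. conclude that exact equivariance implies layerwise equivariance. This conclusion does not pass to limits of functions.

**Corollary 5.2.** For $n=2^r\ge4$, there is a fixed Tanh architecture with a sequence of networks converging locally uniformly to the equivariant map (1). Every network of this architecture that is layerwise equivariant for continuous actions has uniform distance at least $1$ from (1) on the unit ball.

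*Proof.* As $\delta\to0$, the following converge locally uniformly:

$$\frac{\tanh\delta t}{\delta}\to t,\qquad \frac{\tanh(1+\delta t)-2\tanh 1+\tanh(1-\delta t)}{\delta^2\tanh''(1)}\to t^2,\qquad \frac{t\,(1+\tanh(t/\delta))}{2}\to\operatorname{ReLU}(t).$$

Products are linear combinations of squares, so a ReLU neuron is a limit of Tanh networks of one fixed size. Make this replacement outside the bottleneck. In the bottleneck of Appendix A.2, ReLU acts as the identity, so there we use the first limit and keep two neurons. The distance bound follows from Section 5.2. ∎

## 6. Conclusions, Limitations, and Future Work

With identifiability, layerwise equivariance costs no width. Without it, a layer may have to grow by a factor that is governed by the subgroups of $G$ and is independent of the architecture.

Some gaps remain. For general networks, our linear bounds leave an additive $1$ in this factor. For groups that are neither abelian nor $p$-groups, we only place the nonlinear factor between $s(G)$ and $c(G)+1$. The lower bounds concern uniform error and continuous actions on the whole latent space. They also require vector outputs, since an invariant scalar function factors through $\mathbb R$. The upper bounds control one layer and do not bound the size of the encoder or decoder.

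## References

- Agrawal, D., Ostrowski, J. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.
- Arora, R., Basu, A., Mianjy, P., Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- Bhattacharyya, D. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- Bochnak, J., Coste, M., Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Bökman, G., Kahl, F. Investigating how ReLU-networks encode symmetries. *NeurIPS*, 2023.
- Borel, A. *Seminar on Transformation Groups*. Princeton, 1960.
- Bouc, S. A remark on a theorem of Ritter and Segal. *J. Group Theory* 4, 2001.
- Bredon, G. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- Brieskorn, E. Beispiele zur Differentialtopologie von Singularitäten. *Invent. Math.* 2, 1966.
- Brown, M. The monotone union of open $n$-cells is an open $n$-cell. *Proc. AMS* 12, 1961.
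- Cannon, J. Shrinking cell-like decompositions of manifolds. Codimension three. *Ann. Math.* 110, 1979.
- Chen, Y., Qin, T., Tian, X., He, F., Tao, D. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026.
- Copeland, A., de Groot, J. Linearization of a homeomorphism. *Math. Ann.* 144, 1961.
- Dotzel, R., Hamrick, G. $p$-group actions on homology spheres. *Invent. Math.* 62, 1981.
- Dym, N., Gortler, S. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2024.
- Edwards, R. The topology of manifolds and cell-like maps. *Proc. ICM Helsinki*, 1980.
- Gutman, Y., Levin, M., Meyerovitch, T. Equivariant embedding of finite-dimensional dynamical systems. arXiv:2305.17717, 2023.
- Kister, J., Mann, L. Equivariant imbeddings of compact abelian Lie groups of transformations. *Math. Ann.* 148, 1962.
- Kohn, K., Marchetti, G. L., Massarenti, A., Mella, M. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.
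- Lin, N., Cen, J., Li, A., Huang, W., Sun, H. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010, 2026.
- Mostow, G. Equivariant embeddings in Euclidean space. *Ann. Math.* 65, 1957.
- Palais, R. Imbedding of compact, differentiable transformation groups in orthogonal representations. *J. Math. Mech.* 6, 1957.
- Shahverdi, V., Marchetti, G. L., Bökman, G., Kohn, K. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026. arXiv:2601.21645.
- Wang, Z. Equivariant embeddings of manifolds into Euclidean spaces. arXiv:2208.14633, 2022.

## A. Proof of the Lower Bound

### A.1 Dimension Functions

Let $P$ be a $p$-group. A *Borel function* is a conjugation-invariant real function $n$ on the subgroups of $P$ with the following property. Whenever $H\trianglelefteq K$ and $K/H\cong(\mathbb Z/p)^2$, the $p+1$ intermediate subgroups $H_i$ satisfy

$$n(H)+p\,n(K)=\sum_{i=0}^p n(H_i). \tag{4}$$

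For any real class function $\chi$, the average $H\mapsto|H|^{-1}\sum_{h\in H}\chi(h)$ is a Borel function, because $\sum_i\mathbf 1_{H_i}=\mathbf 1_K+p\mathbf 1_H$. In particular, $H\mapsto\dim U^H$ is one.

We use the Ritter–Segal theorem in the form given by Bouc (2001). For every nontrivial irreducible rational representation $R$ of $P$, there is a prime pair with $\mathbb Q[P/H]\cong\mathbb Q[P/K]\oplus R$.

**Lemma A.1.** There is a list of $\ell(P)-1$ prime pairs $(H_j,K_j)$, possibly with repetitions, such that every Borel function satisfies

$$n(1)=n(P)+\sum_j\big(n(H_j)-n(K_j)\big).$$

*Proof.* By induction on the order of a cyclic subgroup $C$, define $\chi$ to be constant on the generators of $C$ and to have average $n(C)$ on $C$. This is a class function.

A noncyclic $p$-group $K$ has a quotient $(\mathbb Z/p)^2$, so (4) determines $n(K)$ from smaller subgroups. By induction, $n(H)$ is the average of $\chi$ on $H$ for every $H$. Frobenius reciprocity gives $n(H)=\langle\chi,\mathbb Q[P/H]\rangle$, where the brackets denote the inner product of characters.

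Now expand $n(1)=\langle\chi,\mathbb Q[P]\rangle$ over the $\ell(P)$ irreducible summands. The trivial one contributes $n(P)$. Each other one contributes $n(H)-n(K)$ for its Ritter–Segal pair. ∎

*Proof of Proposition 3.5.* Write $G=\prod_pG_p$, and let $U$ be $m$-admissible. The subspace $U_p$ fixed by all factors other than $G_p$ is $m$-admissible for $G_p$. By Lemma A.1, the orthogonal complement of $U^G$ in $U_p$ has dimension at least $(\ell(G_p)-1)m$. These complements have no irreducible constituent in common. Together with $\dim U^G\ge m$, this gives the lower bound.

Conversely, for sufficiently divisible $m$, take

$$U=\mathbb R^m\oplus\bigoplus_p\bigoplus_R(R\otimes\mathbb R)^{\oplus\, m/\langle R,R\rangle},$$

where $R$ runs over the nontrivial irreducible rational representations of $G_p$. The multiplicity of $R$ in $\mathbb Q[G_p]$ is $\dim R/\langle R,R\rangle$, so $\dim U/m$ has the claimed value.

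For a prime pair of index $p$, the complement of $\mathbb Q[G_p/K_p]$ in $\mathbb Q[G_p/H_p]$ contains some nontrivial $R$. The corresponding summand of $U$ contributes at least $m$ to $\dim U^H-\dim U^K$. Hence $U$ is $m$-admissible. ∎

### A.2 The Network

For a prime pair $\pi=(H,K)$ of index $p$, let $K$ act on $B_\pi=\mathbb R^m$ through $K/H$. A generator acts as $-1$ if $p=2$, and as $e^{2\pi i/p}$ on $\mathbb C^{m/2}$ otherwise. Let $B_\ast=\mathbb R^m$ carry the trivial action, and put

$$V=B_\ast\oplus\bigoplus_{\pi=(H,K)}\operatorname{Ind}_K^GB_\pi .$$

Then $V$ is an orthogonal sum of $m$-dimensional *blocks* $B_1,\dots,B_J$ that are permuted by $G$. They include $B_\ast$ and every $B_\pi$. Fix an orthonormal basis in each block, and let $x_j$ be the component of $x$ in $B_j$.

Put $\nu_j(x)=\max_g\|g x_j\|_\infty$. The group permutes these numbers, so the second largest of them, counted with multiplicity, is an invariant function $\tau(x)$. For $\tau\geq0$, let $T_\tau$ apply the soft threshold $t\mapsto\operatorname{ReLU}(t-\tau)-\operatorname{ReLU}(-t-\tau)$ to every coordinate. Define

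$$f(x)=\frac1{|G|}\sum_{g\in G}g^{-1}\,T_{\tau(x)}(gx).$$

This map is continuous, piecewise linear and equivariant, and $\|f(x)\|\le\|x\|$.

If $\nu_j(x)\le\tau(x)$, then $f(x)_j=0$. This inequality fails for at most one $j$, so $f$ takes values in $Y=\bigcup_jB_j$. On $Y$ we have $\tau=0$, so $f$ is the identity there. Hence $f\circ f=f$.

To obtain the bottleneck, identify each block with $\mathbb R^m$, and set

$$a(y)=\sum_jy_j\in\mathbb R^m,\qquad b(y)=\sum_j j\,\|y_j\|_1 .$$

The code $\iota=(a+b\mathbf 1,\,b)\in\mathbb R^{m+1}$ has nonnegative entries, and it determines $(a,b)$ linearly. A point $y\in Y$ is recovered by

$$y_j=T_{|b-j\|a\|_1|}(a).$$

Indeed, the threshold is zero for the block containing $y$, and at least $\|a\|_1$ for the others. This formula defines a piecewise linear map $\psi\colon\mathbb R^{m+1}\to V$ with $f=\psi\circ\operatorname{ReLU}\circ(\iota\circ f)$.

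Every continuous piecewise linear map with finitely many pieces is computed by a ReLU MLP (Arora et al., 2018). Applying this to $\psi$ and $\iota\circ f$ gives a network for $f$ with bottleneck $m+1$.

### A.3 Facts from Smith Theory

In the rest of Appendix A, cohomology is Čech cohomology with coefficients in $\mathbb F_p$. Let a $p$-group $P$ act on $S^N$ by homeomorphisms, and put $F_H=(S^N)^H$. We use the following results from Borel (1960, Chapters I, II, V and XIII).

- **(S1)** Each $F_H$ is a compact orientable cohomology manifold over $\mathbb F_p$ of some dimension $n(H)$, with the cohomology of $S^{n(H)}$. In particular, compact pairs in $F_H$ have no cohomology above degree $n(H)$.
- **(S2)** The function $n$ is a Borel function. This is Borel's formula, applied to $K/H$ acting on $F_H$.
- **(S3)** For $H\le K$, the set $F_H\setminus F_K$ has the cohomology of $S^{n(H)-n(K)-1}$, where $S^{-1}=\varnothing$. This is Alexander duality in $F_H$.

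We also need the following form of the Borsuk–Ulam theorem.

- **(S4)** Let $C=\mathbb Z/p$ act freely on a locally closed subset $A$ of a Euclidean space, with $H^i(A)=0$ for all $i\ge\delta$. If a sphere $S^{m-1}$ with a free linear $C$-action maps equivariantly to $A$, then $m\le\delta$.

To see this, note that the Smith inequalities give $H^i(A/C)=0$ for $i\ge\delta$ (Bredon, 1972, Section III.7). The classifying map $S^{m-1}/C\to BC$ is nonzero on $H^{m-1}$, and it factors through $A/C$ up to homotopy. Hence $m-1<\delta$.

### A.4 Proof of Theorem 4.1

Suppose that (3) holds, and write $Z=\mathbb R^N$. We extract one constraint from each kind of block.

*The block $B_\pi$.* Let $\pi=(H,K)$, and let $x\in B_\pi$ be a unit vector. Then $f(x)=x$ and $E(x)\in Z^H$. The subspace $B_\pi$ is $K$-invariant and has no nonzero $K$-fixed vector, so it is orthogonal to $V^K$. If $E(x)$ lay in $Z^K$, then $D(E(x))$ would lie in $V^K$, and the error at $x$ would be at least $1$. Thus $E$ restricts to a $K/H$-equivariant map

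$$S^{m-1}\longrightarrow Z^H\setminus Z^K. \tag{5}$$

The group $K/H$ has prime order, so it acts freely on the target.

*The block $B_\ast$.* Let $O$ be its closed unit ball, and let $\rho\colon V\to B_\ast$ be the orthogonal projection. By (3), the map

$$\rho\circ D\circ E\colon(O,\partial O)\to(B_\ast,B_\ast\setminus0)$$

is homotopic to the inclusion along straight lines. It is therefore nonzero on $H^m$, which gives

$$H^m\big(E(O),E(\partial O)\big)\ne0,\qquad E(O)\subset Z^G. \tag{6}$$

*Linear actions.* By (6), $\dim Z^G\ge m$. The target of (5) is homotopy equivalent to a sphere of dimension $\dim Z^H-\dim Z^K-1$, so (S4) gives $\dim Z^H-\dim Z^K\ge m$. Hence $Z$ is $m$-admissible, and $N\ge c(G)m$.

*Continuous actions.* Extend the action to $S^N=Z\cup\{\infty\}$, and restrict it to a Sylow subgroup $P$. By (6) and (S1), $n(P)\ge m$. For every prime pair in $P$, we have $F_H\setminus F_K=Z^H\setminus Z^K$. So (5), (S3) and (S4) give $n(H)-n(K)\ge m$. By (S2) and Lemma A.1,

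$$N=n(1)\ge\ell(P)\,m.$$

Maximizing over $P$ completes the proof. ∎

**Remark A.2.** The last step uses only the pairs listed in Lemma A.1. For $G=(\mathbb Z/2)^r$, these can be taken to be $(\ker\chi,G)$ for the nontrivial characters $\chi$. Keeping only their blocks and $B_\ast$, with $m=1$, gives $V=\mathbb R^{2^r}$. The map $f$ is then (1).

## B. Proof of the Linear Upper Bounds

Let $f=\psi\circ\varphi\colon V\to W$ be an equivariant ReLU MLP with bottleneck $k$. Its image $Y$ is a $G$-invariant finite union of closed polyhedra. Since $Y\subset\psi(\mathbb R^k)$, we have $\dim Y\le k$.

**Reduction to embeddings.** For all three parts of Theorem 4.2, it suffices to find an action on $\mathbb R^N$ and a continuous, proper, injective equivariant map $e\colon Y\to\mathbb R^N$. Such a map is a closed embedding. By Tietze's theorem, $e^{-1}$ extends to a continuous map $D_0\colon\mathbb R^N\to W$. Then

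$$E=e\circ f,\qquad D(z)=|G|^{-1}\sum_g g^{-1}D_0(gz)$$

is an equivariant model computing $f$.

*Proof of Theorem 4.2(a) and (b).* Take a $(k+1)$-admissible representation $U$ of dimension at most $c(G)k+O_G(1)$. Let $\bar y$ be the orthogonal projection of $y$ to $W^G$. Define invariant maps $\beta\colon Y\to U^G$ and $\omega\colon Y\to\mathbb R$ as follows.

- For (a), first add $k$ trivial summands to $U$. Put $\beta=0$ and $\omega=1$.
- For (b), regard $\mathbb R^k$ as a subspace of $U^G$. Put $\beta(y)=\varphi(\bar y)$ and $\omega(y)=\|y-\bar y\|^2$.

Let $\mathcal P$ be the vector space of equivariant polynomial maps $W\to U$ of degree at most $2|G|$. The evaluation $Q\mapsto Q(y)$ maps $\mathcal P$ onto $U^{G_y}$. If $y,y'$ lie in different orbits, then $Q\mapsto(Q(y),Q(y'))$ maps $\mathcal P$ onto $U^{G_y}\times U^{G_{y'}}$. Both claims follow by interpolating equivariant values on at most $2|G|$ points and averaging.

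The map $\kappa(y)=(\|gy-y\|^2)_{g\in G}$ is equivariant when $G$ permutes the coordinates by conjugation. Its zero entries determine $G_y$. For $Q\in\mathcal P$, put

$$e_Q(y)=\big(\beta(y)+\omega(y)Q(y),\ \kappa(y),\ \|y\|^2\big)\in U\oplus\mathbb R^{|G|}\oplus\mathbb R .$$

This map is equivariant and proper. We show that it is injective for some $Q$. Distinct points $y,y'$ can have the same image only if they have the same stabilizer $H$. There are three cases.

1. *We have $y'=gy$.* Then $g\notin H$ normalizes $H$, so $\langle H,g\rangle$ contains a subgroup $K$ for which $(H,K)$ is a prime pair. Also $\omega(y)\neq0$. A collision forces $gQ(y)=Q(y)$, and hence $Q(y)\in U^K$. This condition has codimension at least $k+1$ in $\mathcal P$. The pairs $(y,y')$ of this kind form a set of dimension at most $k$.

2. *The orbits differ and $\omega(y)\ne0$.* A collision is an affine condition of codimension $\dim U^H$. In (a), this is at least $\dim U^G\ge2k+1$. In (b), $H$ is a proper subgroup of a nilpotent group, so it is properly contained in its normalizer. It therefore belongs to a prime pair $(H,K)$, and $\dim U^H\ge2k+2$. The pairs of this kind form a set of dimension at most $2k$.

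3. *We have $\omega(y)=0$.* Then we are in (b), and $y,y'\in W^G$. Since $\psi\circ\varphi$ is the identity on $Y$, we have $\beta(y)\ne\beta(y')$. No collision occurs.

The triples $(y,y',Q)$ giving a collision form a semialgebraic set. By the semialgebraic fiber dimension bound (Bochnak et al., 1998), its dimension is less than $\dim\mathcal P$. Its projection therefore misses some $Q\in\mathcal P$, and this $e_Q$ is injective. ∎

## C. Proof of the Nonlinear Upper Bound

### C.1 A Nonlinear Action on $\mathbb R^9$

Let $q_1,\dots,q_r$ be powers of distinct primes, with product $q$. Write $\mu_q$ for the group of $q$-th roots of unity. Put $\Gamma=\prod_i\mu_{q_i}$, and $\Gamma_I=\prod_{i\in I}\mu_{q_i}$ for $I\subset\{1,\dots,r\}$.

**Lemma C.1.** There is a $\Gamma$-space $M$ with a fixed point $0$ such that:

- $M\times\mathbb R$ is homeomorphic to $\mathbb R^9$;
- for each $I$, there is a path $\gamma_I\colon[0,1]\to M$ with $\gamma_I(0)=0$ such that $\gamma_I(\lambda)$ has stabilizer $\Gamma_I$ for all $\lambda>0$.

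*Proof.* **Step 1: binary forms.** For $i<j<l$ and $c\in\mathbb C^r$, let $\Delta_{ijl}(c)$ be the determinant with rows $(1,i,c_i)$, $(1,j,c_j)$ and $(1,l,c_l)$. We construct forms $C_1,\dots,C_r$ on $\mathbb C^2$, of a common degree $d$ coprime to $q$, such that:

- (i) each $\Delta_{ijl}(C(t))$ is nonzero and has no repeated linear factor;
- (ii) for each $I$, some $t_I$ satisfies $C_i(t_I)=0$ exactly when $i\in I$.

Choose distinct numbers $\xi_I\in\mathbb C$. By Hermite interpolation, there are polynomials $c_i$ with $c_i'(\xi_I)=i^2$ for all $I$, and with $c_i(\xi_I)$ equal to $0$ for $i\in I$ and to $1$ otherwise. Choose a polynomial $A$ whose zeros are exactly the $\xi_I$, all of them multiple. We may take its degree $d$ to be coprime to $q$ and larger than every $\deg c_i$.

Replace $c_i$ by $c_i+\eta\,i^2A$. The polynomial $\delta=\Delta_{ijl}(c)$ becomes $\delta+\eta vA$, where $v\ne0$ is the Vandermonde determinant of $i,j,l$. Its derivative at every $\xi_I$ is $v$. A multiple zero elsewhere would make $-\eta v$ a critical value of the nonconstant rational function $\delta/A$. So for all but finitely many $\eta$, each of these polynomials has $d$ simple zeros. Homogenizing gives (i) and (ii).

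**Step 2: the space.** Put $h_i(z,t)=z_1+i\,z_2+C_i(t)$, where $i$ is the integer index, and define

$$M=\{(z,t,w)\in\mathbb C^2\times\mathbb C^2\times\mathbb C^r:\ w_i^{q_i}=h_i(z,t)\text{ for all }i\}.$$

The group $\Gamma$ acts by multiplying the coordinates $w_i$. The group $\mathbb C^\times$ acts by

$$\lambda\cdot(z,t,w)=\big(\lambda^{qd}z,\ \lambda^qt,\ (\lambda^{qd/q_i}w_i)_i\big). \tag{7}$$

Since $qd/q_i$ is coprime to $q_i$, the subgroup $\mu_q$ acts exactly as $\Gamma$. Letting $\lambda\to0$ contracts $M$ to the origin. By (ii), a point of $M$ over $(0,t_I)$ has stabilizer $\Gamma_I$. Scaling it by $\lambda\in[0,1]$ gives $\gamma_I$.

**Step 3: a transfer argument.** Consider any set

$$X=\{(u,w)\in\mathbb C^b\times\mathbb C^I:\ w_i^{q_i}=g_i(u)\text{ for }i\in I\},$$

where each $g_i$ is $u_1$ plus a polynomial in $u_2,\dots,u_b$ without constant term. Suppose that every element of $\Gamma_I$ acts as an element of a circle action fixing $0$. We claim that $X\setminus0$ has the integral homology of $S^{2b-1}$.

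Fix any prime $p$, and let $\Gamma'$ be the product of the factors of $\Gamma_I$ of order coprime to $p$. The circle is connected, so $\Gamma'$ acts trivially on cohomology. The transfer isomorphism (Bredon, 1972, Section III.7) gives

$$H^*(X\setminus0;\mathbb F_p)\cong H^*((X\setminus0)/\Gamma';\mathbb F_p).$$

Passing to the quotient forgets all coordinates $w_i$ except at most one. If one remains, its equation can be solved for $u_1$. In either case $X/\Gamma'\cong\mathbb C^b$. So $X\setminus0$ has the $\mathbb F_p$-cohomology of $S^{2b-1}$ for every $p$. Its integral homology is finitely generated, and the claim follows.

**Step 4: local homology.** We show that $M$ has the local integral homology of $\mathbb R^8$ at every point $x=(z,t,w)$. For $x=0$, this follows from Step 3 and the contractibility of $M$.

Let $x\ne0$, and put $I=\{i:w_i=0\}$. Near $x$, the coordinates $w_i$ with $i\notin I$ are holomorphic functions of $(z,t)$ and can be dropped. If $|I|\le2$, the differentials $dh_i$ for $i\in I$ are independent, so $M$ is smooth at $x$ of real dimension $8$.

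Suppose that $|I|\ge3$. Then $t\ne0$, since otherwise $z=0$ and $x=0$. Say $t_2\ne0$; the other case is symmetric. By (7), $M$ is locally the product of a complex disc and the slice on which $t_2$ is constant. On this slice, use $u=(z_1,z_2,t_1)$, translated so that $x$ lies over $u=0$.

Any three of the linear parts of the $h_i(u)$, $i\in I$, are independent. Indeed, for $i,j,l\in I$, the form $\Delta_{ijl}(C)$ vanishes at $t$. The determinant of the three linear parts is its derivative in $t_1$, which is nonzero by (i).

Consider the polynomial family

$$X_\varepsilon=\{(u,w)\in\mathbb C^3\times\mathbb C^I:\ w_i^{q_i}=h_i(\varepsilon u)/\varepsilon\},\qquad \Sigma_\varepsilon=X_\varepsilon\cap\{\|u\|=1\}.$$

At $\varepsilon=0$, the right-hand sides are the linear parts. So $X_0$ has the $\mathbb C^\times$-action $(u,w)\mapsto(\lambda^qu,(\lambda^{q/q_i}w_i)_i)$, which contains the action of $\Gamma_I$. By Step 3, $\Sigma_0$ has the homology of $S^5$.

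At a point with $u\ne0$, at most two of the linear parts vanish. The equations of $X_0$ are therefore regular there, and by scaling $X_0$ is transverse to $\|u\|=1$. The family $\Sigma_\varepsilon$ is proper over $\varepsilon$, so Ehresmann's theorem gives $\Sigma_\varepsilon\cong\Sigma_0$ for small $\varepsilon>0$.

Rescaling identifies $\Sigma_\varepsilon$ with $X_1\cap\{\|u\|=\varepsilon\}$. The function $\|u\|$ is proper on $X_1$ and vanishes only at the origin. By semialgebraic triviality (Bochnak et al., 1998, Section 9.3), the slice is therefore locally a cone over $\Sigma_0$. It has the local homology of $\mathbb R^6$, and so $M$ has that of $\mathbb R^8$.

**Step 5: recognizing $\mathbb R^9$.** Semialgebraic sets are triangulable, so $M$ is a polyhedral homology $8$-manifold. By the theorem of Cannon (1979) and Edwards (1980), a polyhedral homology manifold of dimension at least $5$ is a topological manifold if its vertex links are simply connected. In $M\times\mathbb R$, the link of each point is the suspension of a connected polyhedron, hence simply connected. Thus $M\times\mathbb R$ is a topological manifold.

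Take a relatively compact neighborhood of its origin that is homeomorphic to $\mathbb R^9$. Dilate it by (7) and by scaling the last factor. Suitable dilates form an increasing sequence that exhausts $M\times\mathbb R$. An increasing union of open $9$-cells is an open $9$-cell (Brown, 1961), so $M\times\mathbb R\cong\mathbb R^9$. ∎

### C.2 Proof of Theorem 4.2(c)

Let $G=\prod_{i=1}^rG_{p_i}$ be abelian, and write $s=s(G)$. Take $M$ from Lemma C.1 with $q_i=|G_{p_i}|$.

**Realizing all stabilizers.** The group $G_{p_i}$ has at most $s-1$ subgroups with nontrivial cyclic quotient. Choose characters $\chi_{i,1},\dots,\chi_{i,s-1}\colon G_{p_i}\to\mu_{q_i}$ whose kernels include all of them. Every subgroup of $G_{p_i}$ is then the intersection of the kernels that contain it, where the empty intersection is $G_{p_i}$.

Let $G$ act on the $j$-th factor of $M^{s-1}$ through $(\chi_{i,j})_i\colon G\to\Gamma$. For $H\le G$, put

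$$I_j=\{i:H_{p_i}\not\subset\ker\chi_{i,j}\}.$$

The path $(\gamma_{I_1},\dots,\gamma_{I_{s-1}})$ starts at the origin and has stabilizer exactly $H$ at all positive times.

**Embedding the image.** Let $Y$ be the image of $f$, as in Appendix B. Take the hyperplanes defining its polyhedra, the integer translates of the coordinate hyperplanes, and all their $G$-translates. They divide $Y$ into an invariant, locally finite complex of bounded cells. Pass to its barycentric subdivision, and color each vertex by the dimension of its cell.

There are at most $k+1$ colors. The group preserves them, and the vertices of any simplex have different colors. Writing $\lambda_v$ for the barycentric coordinates, we get

$$G_y=\bigcap_{v:\ \lambda_v(y)>0}G_v. \tag{8}$$

For one vertex $v$ in each orbit, choose a path $\gamma_v$ in $M^{s-1}$ as above with stabilizer $G_v$, and set $\gamma_{gv}=g\gamma_v$. For each color $j$, put $e_j(y)=\gamma_v(\lambda_v(y))$ if there is a vertex $v$ of color $j$ with $\lambda_v(y)>0$, and $e_j(y)=0$ otherwise. These maps are continuous and equivariant. By (8), the stabilizer of $(e_0(y),\dots,e_k(y))$ is $G_y$. So this tuple separates the points of each orbit.

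It remains to separate different orbits. For $y,y'$ in different orbits, the condition $Q(y)=Q(y')$ has codimension $2k+1$ among invariant polynomial maps $Q\colon W\to\mathbb R^{2k+1}$ of degree at most $2|G|$. The dimension count of Appendix B gives one $Q$ that separates all orbits in $Y$. Hence

$$e(y)=\big(e_0(y),\dots,e_k(y),\,Q(y),\,\|y\|^2\big)\in M^{(s-1)(k+1)}\times\mathbb R^{2k+2}$$

is continuous, equivariant, injective and proper. By repeated use of $M\times\mathbb R\cong\mathbb R^9$, its target is homeomorphic to a Euclidean space of dimension

$$8(s-1)(k+1)+2k+2=(8s-6)(k+1).$$

The reduction in Appendix B completes the proof. ∎
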